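\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\vex}{vex}

\begin{document}

\title{Long Blotto Games with Costly or Profitable Winnings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the two-player sequential Colonel Blotto game in which winning a stage changes the resources of the winner. The stages are decided by an arbitrary monotone rule depending on the ratio of the investments, and we pass to the limit of many small stages. If the resources are large compared to the fees, the limit value is the solution of one equation. If winning never reduces the resources, we express the limit value as an optimum over martingales, for all but countably many divisions of any given total of resources. This value may jump. For example, if the higher investment wins and the total gain exceeds the total initial resources, then any fixed initial advantage, however small, secures a share bounded away from one half.
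\end{abstract}

\maketitle

\section{Introduction}\label{intro}

We consider two players who fight a long sequence of battles out of limited resources. At each stage both invest, both investments are lost, and the ratio of the investments determines the probability of winning. The winner collects a payoff, and his resources change by a fixed amount. He may have to pay a fee for maintaining what he has won, in which case we call the winning \emph{costly}. He may also capture resources, as with a conquered province or with the donations that follow a primary election, in which case we call it \emph{profitable}. Each player wishes to maximize the sum of his payoffs.

The game with costly winnings was introduced by I.~Nowik and T.~Nowik (\cite{nn}), for the lottery rule, where the chances of winning are proportional to the investments. They showed that with large enough resources the payoffs are divided in proportion to the initial resources. The fees thus disappear from the outcome, although the purpose of the model is that winning now affects winning later. We ask what this feedback does under other rules, and in particular under the rule of the original Blotto game, by which the higher investment wins.

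We answer this in the limit of many small stages. Every rule has an associated function $F$, where $F(A/B)$ is the share obtained by resources $A$ against $B$ when there are no fees. If the fees have total $c$ and the resources are large enough, then the share $s$ of the first player is determined by
$$s=F\Big(\frac{A-sc}{B-(1-s)c}\Big)$$
(Theorem~\ref{large}). It follows that costly winnings move the outcome toward the proportional division. The lottery is unaffected because it is already there.

Our main result concerns profitable winnings, and needs no lower bound on the resources. For every rule and every profile of gains, the limit value is the optimum of a problem on martingales, except at countably many divisions of the total resources (Theorem~\ref{main}). The exceptions are jumps, and they do occur. For a symmetric rule, let $r$ be the slope at $\frac12$ of a player's share as a function of his fraction of the resources, in the game without fees, and let $g$ be the total gain. The value jumps at $A=B$ if $A+B<(r-1)g$, and is continuous there if $A+B>(r-1)g$ (Theorem~\ref{jump}). The lottery has $r=1$. The original Blotto rule has $r=2$, and for this rule we find the value explicitly for every profile of gains and all $A\neq B$ (Theorem~\ref{borel}). It depends on the order of the stages, and late gains favor the poorer player.

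The simultaneous Blotto game goes back to Borel (\cite{b}); see \cite{f}, \cite{r}, \cite{h} for later developments. Sequential versions in which the resources do not depend on who wins are studied in \cite{kks} and \cite{aci}, where the equilibria spread the resources in proportion to the prizes. Apart from \cite{nn}, the closest result is that of Avni, Jecker and \v{Z}ikeli\'c (\cite{ajz}). They show that in an infinite sequence of battles won by the higher investment, with no fees or gains, the poorer player obtains the share $\frac{B}{2A}$. This is the quantity to which our formulas for that rule reduce when the fees vanish. Budgets that are replenished during play appear in \cite{aghm}, for games with qualitative objectives in which only the winner pays his bid.

The model of \cite{nn} grew out of the competition between motor neurons (\cite{n}). The idea that a sufficiently decisive contest over reusable resources is unstable is due to Hirshleifer (\cite{hi}), who found it in a steady state model. Here it is proved for players who plan over the whole game, together with the threshold on the resources. We borrow three tools. The one-shot game defining $F$ is that of Bell and Cover (\cite{bc}). Proposition~\ref{steer} is a variant of Blackwell's approachability argument (\cite{bl}). The description of repeated convexification by martingales comes from games with incomplete information (\cite{am}, \cite{cr}), although in our game nothing is hidden.

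Unlike the results of \cite{nn}, ours are asymptotic and are for two players. We do not determine the value exactly at a jump, and for costly winnings with small resources we treat only fees proportional to the payoffs (Theorem~\ref{prop}).

Section~\ref{game} sets up the game and the tools. Costly and profitable winnings are analyzed in Sections \ref{costly} and \ref{profit}, and the jumps and explicit formulas are derived in Section~\ref{explicit}.

\section{The game}\label{game}

The game is specified by the following data.
\begin{enumerate}
\item A \emph{rule}, which is a nondecreasing function $\varphi:[0,\infty]\to[0,1]$ with $\varphi(0)=\lim_{z\to0}\varphi(z)=0$ and $\varphi(\infty)=\lim_{z\to\infty}\varphi(z)=1$.
\item Initial resources $A,B>0$ of the players PI, PII. We write $T=A+B$.
\item A \emph{fee profile}, which is a function $C:[0,1]\to\mathbb{R}$ with $C(0)=0$ and with Lipschitz constant $\rho>0$. We write $c=C(1)$.
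\item A partition $0=u_0<u_1<\dots<u_n=1$. The $k$th stage has payoff $w_k=u_k-u_{k-1}$ and fee $c_k=C(u_k)-C(u_{k-1})$.
\end{enumerate}
Any sequence of fees, with positive payoffs of sum 1, arises in this way. We keep (1)--(3) fixed and let the mesh $\max_k w_k$ tend to 0.

Let $A_k,B_k$ be the resources before stage $k$. At this stage PI invests an amount $x$, which is either 0 or satisfies $0<x\leq A_k-\max(c_k,0)$. Simultaneously PII invests $y$, under the corresponding restriction. If $x=y=0$ there is no winner. Otherwise PI wins with probability $\varphi(x/y)$, and PII wins with the remaining probability. Each player loses his investment, and the winner receives $w_k$ and pays $c_k$. The players observe the past and may randomize. We denote by $U_k,V_k$ the total payoffs of PI, PII before stage $k$, and by $\chi$ the indicator of the event that PI wins the current stage. The game of \cite{nn} has $\varphi(z)=\frac{z}{1+z}$ and $c_k\geq0$. It has no fee at the last stage, which is immaterial in the limit.

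\begin{dfn}
A player \emph{guarantees} $s$ if for every $\e>0$ and every sufficiently fine partition, he has a strategy which gives him total payoff at least $s-\e$ with probability at least $1-\e$, whatever his opponent does. The game has \emph{limit value} $s$ if PI guarantees $s$ and PII guarantees $1-s$.
\end{dfn}

The two payoffs add up to at most 1. So if the limit value is $s$, the expected payoffs in every $\e$-equilibrium are within $\e+o(1)$ of $s$ and $1-s$.

We begin with a single battle in which the resources restrict only the expected investments. PI and PII choose independent positive random variables $X,Y$ with $\E X\leq t$ and $\E Y\leq1$, and PII pays PI the amount $\E\varphi(X/Y)$.

\begin{prop}\label{F}
This zero sum game has a value $F(t)$, and both players have $\e$-optimal strategies with finitely many values. The function $F$ is concave and differentiable, and increases from $F(0)=0$ to $F(\infty)=1$. The number $d=tF'(t)$ satisfies $0<d\leq\min(F(t),1-F(t))$, and
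\begin{equation}\label{tan}
F(t')\geq F(t)+d\,(1-t/t')\qquad\text{for all }0<t'\leq\infty.
\end{equation}
\end{prop}

\begin{proof}
Let $F_-=\sup_X\inf_Y\E\varphi(X/Y)$ and $F_+=\inf_Y\sup_X\E\varphi(X/Y)$, where the outer variable takes finitely many values. Then $F_-\leq F_+$. For fixed $Y$ the supremum is concave in $t$, since strategies may be mixed, so $F_+$ is concave. After rescaling, the same argument shows that $F_-(1/y)$ is convex in $y$. In particular both are continuous.

Consider the points $\eta(1+\eta)^j$, $j\geq0$, up to the first one exceeding $1/\eta$. Restrict the players to these points, with $\E X\leq(1+\eta)t+\eta$ and $\E Y\leq1+2\eta$. By the minimax theorem this game has a value $v$. Any strategy of the original game becomes a strategy of the restricted game if we round it up to the grid, sending values above the grid to its top point. The latter occurs with probability at most $t\eta$ for $X$ and at most $\eta$ for $Y$. Since $\varphi$ is monotone, the optimal restricted strategies show that
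$$F_-\big((1+\eta)t+\eta\big)\geq v-\eta,\qquad F_+\big(t/(1+2\eta)\big)\leq v+t\eta.$$
Letting $\eta\to0$ gives $F_-=F_+$.

Constant investments and Markov's inequality give $\varphi(\sqrt t)-1/\sqrt t\leq F(t)\leq\varphi(\sqrt t)+\sqrt t$, and hence the limits at $0$ and $\infty$. The concavity of $F(t)$ and the convexity of $F(1/y)$ give opposite inequalities between the one-sided derivatives, so $F$ is differentiable. The tangent to the convex function $F(1/y)$ gives \eqref{tan}, and $t'=\infty$ gives $d\leq1-F(t)$. Concavity gives $d\leq F(t)$. Finally, a convex function decreasing from 1 to 0 cannot be constant near $y=0$. So $F<1$, and concavity then gives $d>0$.
\end{proof}

It will be convenient to use fractions in place of ratios, so we put
$$f(p)=F\Big(\frac{p}{1-p}\Big),\qquad 0\leq p\leq1.$$
We identify $F$ for the standard rules. They are symmetric, so $F(1/t)=1-F(t)$ and it is enough to consider $t\leq1$.
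\begin{enumerate}
\item \emph{The deterministic rule}, where the higher investment wins and $\varphi(1)=\frac12$. Taking $Y$ uniform on $(0,2)$ gives $F(t)\leq t/2$. Since $F$ is concave and $F(1)=\frac12$, we get the well known value $F(t)=t/2$ for $t\leq1$ (see \cite{h}). Here $f'(\frac12)=2$.
\item \emph{The Tullock rules} $\varphi(z)=\frac{z^r}{1+z^r}$ (\cite{t}). If $\varphi^*$ is the least concave majorant of $\varphi$, constant investments give $1-\varphi^*(1/t)\leq F(t)\leq\varphi^*(t)$. So for $r\leq1$ we have $F=\varphi$. For $1<r\leq2$, the function $\varphi^*$ is linear up to $z_r=(r-1)^{1/r}\leq1$ and equals $\varphi$ afterwards. Thus $F=\varphi$ on $[z_r,1/z_r]$, and by concavity $F$ is linear on $[0,z_r]$. For $r\geq2$, the Tullock contest for a common prize has a symmetric equilibrium with zero net payoffs (\cite{ad}). That is, there is $Y$ with $\E Y=1$ and $\E\varphi(x/Y)\leq x/2$ for all $x>0$, so $F$ is the same as in (1). In all cases $f'(\frac12)=\min(r,2)$.
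\end{enumerate}

The next proposition says what a player can achieve in one stage, if winning it is worth $D$ and the resources of PI and PII have prices $1-p$ and $p$.

\begin{prop}\label{stage}
For every $0<\e<1$ there is $K$ such that for all $p\in[0,1]$ and $D>0$, PI has a random investment $x\in(0,KD]$ satisfying
$$\E\big[D\chi-(1-p)x+p\min(y,KD)\big]\geq D(f(p)-\e)\qquad\text{for all }y\geq0.$$
Likewise PII has a random investment $y\in(0,KD]$ satisfying
$$\E\big[D(1-\chi)-py+(1-p)\min(x,KD)\big]\geq D(1-f(p)-\e)\quad\text{for all }x\geq0.$$
\end{prop}

\begin{proof}
It is enough to treat PI, and by scaling we may take $D=1$. First fix $p\in(0,1)$, and let $t=\frac p{1-p}$ and $0<\eta<\min(f(p),\e/2)$. Choose $X$ with finitely many values and $\E X\leq1$, such that the function $m(y)=\inf\{\E\varphi(X/Y):\E Y\leq y\}$ satisfies $m(1/t)\geq f(p)-\eta$. This function is convex and tends to 0, so a supporting line at $1/t$ gives $\kappa>0$ with
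\begin{equation}\label{line}
\E\varphi(X/y)\geq f(p)-\eta+\kappa(1-ty)\qquad\text{for all }y\geq0.
\end{equation}
For $x=\frac{\kappa X}{1-p}$ this gives $\E[\chi-(1-p)x+py]\geq f(p)-\eta$. If $pK\geq1+\kappa$ we may replace $y$ by $\min(y,K)$, since for $y>K$ the left side is then at least 1.

To make $K$ independent of $p$, divide $[0,1]$ into finitely many intervals on each of which $f$ increases by at most $\e/2$. In the first interval invest $x=\e/2$. In any other interval use the investment constructed for its left endpoint. This works because the left side of the required inequality increases with $p$.
\end{proof}

In all our applications $D$ is at most a constant times $w_k$. The player whose strategy we construct will do his bookkeeping as if the investment of his opponent were cut off at $K'w_k$, where the constant $K'$ is so large that $K'w_k\geq KD$. Quantities computed in this way carry a hat. For example, PI works with $\hat y=\min(y,K'w_k)$ and with $\hat B_k\geq B_k\geq0$.

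We now show that a player who can protect any one quantity of a suitable family can protect all of them together.

\begin{prop}\label{steer}
Let $\e,K>0$, and let $\omega$ be continuous and nondecreasing on $[0,1]$ with $\omega(0)=0$. The following holds for all sufficiently fine partitions. Suppose the history before stage $k$ determines continuous functions $\Lambda_k,\Lambda_k^0$ on a closed interval $J\subseteq[0,1]$, with $\Lambda_k^0$ convex. Suppose that at each stage, for each $\theta\in J$, a given player has a random investment of at most $Kw_k$ for which, whatever his opponent does,
\begin{itemize}
\item[(a)] $\E\Lambda_{k+1}(\theta)\geq\Lambda_k(\theta)-\e w_k$,
\item[(b)] the function $\Delta_k=\Lambda_{k+1}-\Lambda_k^0$ is bounded in absolute value by $Kw_k$ and has modulus of continuity $w_k\omega$.
\end{itemize}
Let $\tau$ be the first $k$ at which his resources are less than $\e$, or $n+1$ if there is none. Then using these investments he can ensure that with probability at least $1-\e$,
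$$\min\Lambda_k\geq\min\Lambda_1-4\e\qquad\text{for all }k\leq\tau.$$
The same holds starting from any later stage.
\end{prop}

\begin{proof}
At a stage $k<\tau$ he uses the investment for the point $\theta_k$ minimizing $\Lambda_k^0(\theta)+\e\theta^2$. This is allowed when $(K+\rho)w_k\leq\e$. By convexity the function being minimized exceeds its minimum by at least $\e(\theta-\theta_k)^2$. So by (b), the numbers $M_k=\min_\theta(\Lambda_k(\theta)+\e\theta^2)$ satisfy
$$M_{k+1}\geq\Lambda_{k+1}(\theta_k)+\e\theta_k^2+\min_{0\leq z\leq1}\big(\e z^2-w_k\omega(z)\big).$$
Choose $z_0>0$ with $\omega(z_0)\leq\e$. Once $w_k\omega(1)\leq\e z_0^2$, the last minimum is at least $-\e w_k$. On the other hand (a) gives $M_k\leq\E\Lambda_{k+1}(\theta_k)+\e\theta_k^2+\e w_k$, where the expectation is conditional on the past and on the opponent's investment. Therefore
$$M_{k+1}-M_k\geq\Delta_k(\theta_k)-\E\Delta_k(\theta_k)-2\e w_k.$$
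The martingale differences on the right have total variance at most $K^2\max_kw_k$. By Doob's inequality, for fine partitions all their partial sums exceed $-\e$ with probability at least $1-\e$. In that event $M_k\geq M_1-3\e$ for all $k\leq\tau$. Since $0\leq M_k-\min\Lambda_k\leq\e$, the claim follows.
\end{proof}

When $\Lambda_k$ is affine in $\theta$, and its coefficients change by $O(w_k)$ at each stage, we take $\Lambda_k^0=\Lambda_k$ and only (a) needs to be checked.

\section{Costly winnings}\label{costly}

If PI wins a fraction $s$ of the stages, spread evenly over the game, then the players are left with $A-sc$ and $B-(1-s)c$ for investments. This suggests the equation
\begin{equation}\label{net}
s=F\Big(\frac{A-sc}{B-(1-s)c}\Big).
\end{equation}
A player might however concentrate on the stages with low fees, or try to exhaust his opponent. We show that with large resources neither helps. Fees of both signs are allowed here.

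\begin{thm}\label{large}
If $A,B\geq8\rho$, then \eqref{net} has a unique solution $s\in[0,1]$, and it is the limit value of the game.
\end{thm}

\begin{proof}
Choose the unit of resources so that $\rho=1$. Then $|c_k|\leq w_k$, and $A'=A-sc$ and $B'=B-(1-s)c$ are at least 7. Let $t=A'/B'$ and $d=tF'(t)\leq\frac12$. The derivative of the right side of \eqref{net} is $-dc(1/A'+1/B')$, of absolute value at most $\frac17$, so there is a unique solution $s$. We fix it. The hypotheses are unchanged when the players are exchanged, so it is enough to show that PI guarantees $s$.

Define $\alpha=\nu/A'$ and $\beta=\nu/B'$, where
$$\nu=\frac{d}{1+d(1+c)/A'+dc/B'}.$$
The denominator is at least $\frac{13}{14}$, so $0<\alpha,\beta\leq\frac1{13}$. Also $\beta/\alpha=t$. For $\theta\in[0,\frac14]$ let
$$D_k(\theta)=(1-\theta)w_k-(\theta+\beta)c_k\in(0,2w_k],\qquad D_k=D_k(\alpha).$$
Then $\frac{10}{13}w_k\leq D_k\leq\frac{14}{13}w_k$, and $\nu$ was chosen so that $d\sum_kD_k=\nu$. Hence the planned expenses
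$$a_k=\frac{dD_k}{\alpha}+sc_k,\qquad b_k=\frac{dD_k}{\beta}+(1-s)c_k$$
add up to $A$ and $B$. We apply Proposition~\ref{steer} on $J=[0,\frac14]$ to
$$\Lambda_k(\theta)=(1-\theta)(U_k-su_{k-1})+\theta\Big(A_k-\sum_{j\geq k}a_j\Big)-\beta\Big(\hat B_k-\sum_{j\geq k}b_j\Big).$$
We have $\Lambda_1=0$, and if $x>0$ then
$$\Lambda_{k+1}(\theta)-\Lambda_k(\theta)=D_k(\theta)(\chi-s)-\theta x+\beta\hat y-dD_k(1-\theta/\alpha).$$
Use Proposition~\ref{stage} with $p=\frac{\beta}{\theta+\beta}$, $D=\frac{D_k(\theta)}{\theta+\beta}$ and accuracy $\e/2$. By \eqref{tan} we have $f(p)=F(\beta/\theta)\geq s+d(1-\theta/\alpha)$. So the expected increment is at least
$$d(1-\theta/\alpha)\big(D_k(\theta)-D_k\big)-\e w_k=\frac d\alpha(\alpha-\theta)^2(w_k+c_k)-\e w_k\geq-\e w_k.$$
This is (a). Thus with probability at least $1-\e$ we have $\Lambda_\tau\geq-4\e$.

If $\tau=n+1$, then $\theta=0$ gives $U_{n+1}\geq s-4\e$. Otherwise $A_\tau<\e$, and $\theta=\frac14$ gives
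$$\tfrac34(U_\tau-su_{\tau-1})\geq\sum_{j\geq\tau}\big(\tfrac14a_j-\beta b_j\big)-\tfrac{17}4\e.$$
Now $dD_j/\alpha=A'D_j/\sum_kD_k\geq5w_j$, so $a_j\geq(5-s)w_j$. Since $d\leq1-s$ we also have $\beta b_j\leq\frac{15}{13}(1-s)w_j$. As $\frac54>\frac{15}{13}$, these give $\frac14a_j-\beta b_j\geq\frac34sw_j$, and so $U_\tau\geq s-6\e$. In other words, PI can run out of resources only after he has collected his share.
\end{proof}

If the fees are positive and proportional to the payoffs, all resources can be handled.

\begin{thm}\label{prop}
Let $C(u)=cu$ with $c>0$. If $T>c$, then \eqref{net} has a unique solution with $A-sc>0$ and $B-(1-s)c>0$, and it is the limit value. If $T\leq c$, then PI and PII guarantee $A/c$ and $B/c$, which is all they can pay for.
\end{thm}

\begin{proof}
Let $T>c$. On the interval $\max(0,1-B/c)<s<\min(1,A/c)$ the right side of \eqref{net} is decreasing. It exceeds $s$ near the left end and is less than $s$ near the right end. So there is a unique solution, and we define $A',B'$ as before. As in \eqref{line}, and using the continuity of $F$, there are $\eta,\kappa>0$ and a positive $X$ with finitely many values, such that $\E X\leq A'-2\eta$ and
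$$\E\varphi(X/y)\geq s-\e-\kappa(y-B')\qquad\text{for all }y\geq0.$$
PI invests $w_kX_k$, with $X_k$ independent copies of $X$, as long as $U_k<s$ and $A_k\geq\eta$. With probability tending to 1 we have $\sum_kw_kX_k\leq A'-\eta$, and his payoff is within $\e$ of the sum of its conditional expectations. Assume this. Then he stops only if he reaches $s$. If he never reaches $s$, then PII wins more than $1-s$, so the investments $y_k$ of PII add up to at most $B'$. The payoff of PI is then at least
$$\sum_k\big(w_k(s-\e)-\kappa(y_k-w_kB')\big)-\e\geq s-2\e.$$

If $T\leq c$, PI invests $\e w_k$ for as long as he can. Either he spends all but $\e+o(1)$ of his resources on fees, or he wins every stage that PII does not win, and these are worth at least $1-B/c\geq A/c$. In both cases the argument for PII is the same.
\end{proof}

We can now say what costly winnings do. Let $a=A/T$ and $0<c<T$. Equation \eqref{net} says that $s=f(p)$, where $a=\frac cTs+(1-\frac cT)p$. So $a$ lies between $p$ and $s$, and since $f$ is increasing, $s$ lies between $a$ and $f(a)$, strictly so unless $f(a)=a$. The fees thus move the outcome from its fee-free value $f(a)$ toward the proportional share $a$, and they have no effect exactly when these two coincide.

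\section{Profitable winnings}\label{profit}

From now on $G=-C$ is nondecreasing and $A,B>0$ are arbitrary. The winner of stage $k$ gains $g_k=-c_k\in[0,\rho w_k]$, and the total gain is $g=G(1)$. We write
$$\sigma(p)=1-f(p),\qquad h(p)=f(p)-p,\qquad Z_k(p)=pB_k-(1-p)A_k.$$
Thus $Z_k(p)>0$ means that PI holds less than the fraction $p$ of the current resources. Note that $-A_k\leq Z_k(p)\leq B_k$.

The basic strategy lets PII win at the rate $\sigma(p)$, at a price of $h(p)$ per unit of gain, which is charged to $Z(p)$. We call it \emph{matching at} $p$.

\begin{prop}\label{match}
Let $p\in[0,1]$ and $\eta>0$. For all sufficiently fine partitions, starting at any stage $j$, PII can ensure that with probability at least $1-\eta$,
\begin{align*}
V_k-V_j&\geq\sigma(p)(u_{k-1}-u_{j-1})-\eta,\\
Z_k(p)-Z_j(p)&\geq-h(p)\big(G(u_{k-1})-G(u_{j-1})\big)-\eta
\end{align*}
for all $k\geq j$, up to and including the first $k$ with $B_k<\eta$, if there is one. The same holds for PI, with $U,f,-Z,-h,A_k$ in place of $V,\sigma,Z,h,B_k$.
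\end{prop}

\begin{proof}
Let
\begin{align*}
X_k&=\hat Z_k(p)-Z_j(p)+h(p)\big(G(u_{k-1})-G(u_{j-1})\big),\\
Y_k&=V_k-V_j-\sigma(p)(u_{k-1}-u_{j-1}),
\end{align*}
where $\hat Z_k\leq Z_k$ is computed by PII from stage $j$ on. For a small $\gamma>0$ let $\Lambda_k(\theta)=\theta X_k+(1-\theta)Y_k$ on $J=[\gamma,1-\gamma]$. If $y>0$, its increment is
$$\theta\big[D(1-\chi-\sigma(p))-py+(1-p)\hat x\big],\qquad\text{where }D=\tfrac{1-\theta}{\theta}w_k+g_k.$$
Since $\theta D\leq(1+\rho)w_k$, Proposition~\ref{stage} gives condition (a) for any given $\e\leq\eta$. So by Proposition~\ref{steer} PII keeps $\Lambda_k\geq-4\e$ with probability at least $1-\e$. The total resources never exceed $T+g$, so $X_k\leq2T+3g$, and clearly $Y_k\leq1$. The two endpoints of $J$ now give
$$X_k\geq-\frac{4\e+\gamma}{1-\gamma},\qquad Y_k\geq-\frac{4\e+\gamma(2T+3g)}{1-\gamma},$$
and both bounds exceed $-\eta$ when $\gamma,\e$ are small.
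\end{proof}

PII can sometimes do better than matching at a single point. Since $Z_k$ is affine, if $p$ is an average of several points then $Z_k(p)$ is the same average of the values of $Z_k$ at these points. PII may look at the current resources and move to a point at which he is doing no worse than average. He cannot know in advance which point this will be, so he must be satisfied with each of them. This leads to the following definition, in which $\varphi,G,T$ are fixed and $a$ stands for the fraction of the resources held by PI.

\begin{dfn}\label{plan}
Let $0<a<1$ and $h(a)>0$. Let $I=[p_-,p_+]$ be the closure of the component of $\{h>0\}$ containing $a$, so that $h(p_\pm)=0$. A \emph{plan} consists of times $0=t_0\leq t_1\leq\dots\leq t_N=1$ and a martingale $p_1,\dots,p_N$ with finitely many values in $I$ and with $p_1$ constant. Its \emph{cost} and its \emph{yield} are
$$\E\sum_{i=1}^Nh(p_i)\big(G(t_i)-G(t_{i-1})\big)\qquad\text{and}\qquad\min\sum_{i=1}^N\sigma(p_i)(t_i-t_{i-1}),$$
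the minimum being over the paths of positive probability. The plan is \emph{admissible} if its cost is at most $T(p_1-a)$. Let $\ell(a)$ be the supremum of the yields of admissible plans, and put $S(a)=1-\ell(a)$.

If $h(a)<0$ we exchange the players. That is, $I$ is the closure of the component of $\{h<0\}$ containing $a$, the cost and yield are computed with $-h$ and $f$, admissibility means cost at most $T(a-p_1)$, and $S(a)$ is the supremum of the admissible yields. If $h(a)=0$ we put $S(a)=a$.
\end{dfn}

\begin{prop}\label{two}
If $h(a)>0$ and $A/T<a$, then PII guarantees $\ell(a)$.
\end{prop}

\begin{proof}
We have $Z_1(p)=T(p-a)+\delta$ with $\delta=aT-A>0$. Fix an admissible plan and move each $t_i$ to the nearest point of the partition. This changes the cost and yield by $o(1)$. Let $R_i$ be the conditional expectation, given $p_1,\dots,p_i$, of the terms $i,\dots,N$ of the cost. For fine partitions $Z_1(p_1)-R_1\geq\frac34\delta$. Let $\eta<\frac{\delta}{4N}$.

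PII selects a path of the martingale step by step, so that at the start of the $i$th period
$$Z(p_i)-R_i\geq\tfrac34\delta-(i-1)\eta.$$
During this period he matches at $p_i$. Put $R_i'=R_i-h(p_i)(G(t_i)-G(t_{i-1}))\geq0$. Outside an event of probability $\eta$, Proposition~\ref{match} gives $Z(p_i)\geq R_i'+\frac34\delta-i\eta>\delta/2$. So his resources do not fall below $\eta$, and the inequality holds to the end of the period. At that moment, for $i<N$, the number $Z(p_i)-R_i'$ is the average of $Z(p_{i+1})-R_{i+1}$ over the possible next values of the martingale. He selects a value for which this quantity is at least its average.

With probability at least $1-N\eta$ his payoff is at least the yield minus $N\eta$.
\end{proof}

The heart of the matter is that PII has nothing better than plans.

\begin{thm}\label{one}
If $h(a)>0$ and $A/T>a$, then PI guarantees $1-\ell(a)$.
\end{thm}

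\begin{proof}
Write $\ell=\ell(a)$ and fix $0<\gamma<\frac12$. Now $Z_1(p)=T(p-a)-\delta$ with $\delta=A-aT>0$. We will construct a barrier which measures what it would cost PII to collect more than $\ell$, and show that PI can keep $Z_k$ below it.

\emph{The barrier.} Let $L$ be a large constant, and let $\vex$ denote the greatest convex minorant. For $p\in I$ and $v\geq-1$ define
\begin{align*}
\psi_{n+1}(p,v)&=L(p-p_-)(\ell+2\gamma-v)_+,\\
\psi_k(\cdot,v)&=\vex\big[p\mapsto g_kh(p)+\psi_{k+1}(p,v+w_k\sigma(p))\big].
\end{align*}
By induction $\psi_k$ is nonnegative, and is nonincreasing and $L$-Lipschitz in $v$. Since $h(p_\pm)=0$,
\begin{equation}\label{ends}
\begin{aligned}
\psi_k(p_-,v)&=0\quad\text{for all }v,\\
\psi_k(p_+,v)&=0\quad\text{if }v+\sigma(p_+)(1-u_{k-1})\geq\ell+2\gamma.
\end{aligned}
\end{equation}

Let $\omega$ be a concave modulus of continuity for the three functions $p$, $\sigma(p)$, $h(p)$. We note that $\vex$ preserves any concave modulus of continuity. Indeed, for continuous $\phi$ we have $\vex\phi(p)=\E\phi(X)$ for some $X\in I$ with mean $p$ and at most two values. Contracting $X$ toward an endpoint of $I$ gives $X'$ with any prescribed mean $p'$ and with $\E|X'-X|=|p'-p|$, and Jensen's inequality applies. Now $\psi_{n+1}$ has modulus $3L\omega$ in $p$, and the $k$th step adds at most $(\rho+L)w_k\omega$. So every $\psi_k$ has modulus $(4L+\rho)\omega$ in $p$.

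\emph{The initial position.} We claim that for $L$ large enough, independently of the partition,
\begin{equation}\label{start}
\psi_1(p,0)\geq T(p-a)-\delta/2\qquad\text{for all }p\in I.
\end{equation}
Suppose this fails at $p_0$. Writing each convex minorant as an expectation, we obtain a martingale $p_0,p_1,\dots,p_n$ with finitely many values in $I$, such that for $Y=\sum_{k=1}^nw_k\sigma(p_k)$,
$$\E\sum_{k=1}^ng_kh(p_k)+L\,\E\big[(p_n-p_-)(\ell+2\gamma-Y)_+\big]<T(p_0-a)-\delta/2.$$
Call a path \emph{good} if $Y\geq\ell+\gamma$, and \emph{bad} otherwise. Let $\tilde p_n$ equal $p_n$ on good paths and $p_-$ on bad paths, and let $\tilde p_k=\E[\tilde p_n\mid p_0,\dots,p_k]$. Then $p_-\leq\tilde p_k\leq p_k$. The number $\eta=\E(p_k-\tilde p_k)$ does not depend on $k$, and the last display gives $\eta\leq T/(L\gamma)$.

Regard $\tilde p_0,\dots,\tilde p_n$ as a plan whose periods are those of the partition, preceded by one of length 0. Its cost is at most $\E\sum_kg_kh(p_k)+g\,\omega(\eta)$, and $\tilde p_0=p_0-\eta$. We choose $L$ so large that $g\,\omega(\eta)+T\eta\leq\delta/2$. The plan is then admissible, and in particular $\tilde p_0\geq a>p_-$.

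Since $\sigma$ is decreasing, $\sum_kw_k\sigma(\tilde p_k)\geq\ell+\gamma$ on good paths. On a bad path let $k$ be the last index with $\tilde p_k>p_-$. Some good path agrees with it up to time $k$, since otherwise $\tilde p_k$ would be $p_-$. After time $k$ the bad path has $\tilde p_j=p_-$, where $\sigma$ is largest. So its sum is at least that of the good path. The yield is therefore at least $\ell+\gamma$, contradicting the definition of $\ell$. This proves \eqref{start}.

\emph{Staying below the barrier.} For $v\geq0$ let
$$\Psi_k(p,v)=\frac1\gamma\int_{v-\gamma}^v\psi_k(p,z)\,dz\geq\psi_k(p,v).$$
Averaging preserves convexity in $p$, and it also gives
\begin{equation}\label{dp}
\Psi_k(p,v)\leq g_kh(p)+\Psi_{k+1}(p,v+w_k\sigma(p)).
\end{equation}
The derivative $\partial_v\Psi_k=(\psi_k(p,v)-\psi_k(p,v-\gamma))/\gamma$ lies in $[-L,0]$. It is $\frac{2L}\gamma$-Lipschitz in $v$, and has modulus $\frac2\gamma(4L+\rho)\omega$ in $p$. We apply Proposition~\ref{steer} on $J=I$, with $\e\leq\delta/16$, to
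$$\Lambda_k(p)=\Psi_k(p,V_k)-\hat Z_k(p),\qquad\Lambda_k^0(p)=\Psi_{k+1}(p,V_k)-\hat Z_k(p).$$
Here $\hat Z_k\geq Z_k$ is computed by PI. Put
$$Q(p)=\Psi_{k+1}(p,V_k)-\Psi_{k+1}(p,V_k+w_k)\in[0,Lw_k].$$
If $x>0$ then
$$\Delta_k(p)=-Q(p)(1-\chi)+g_k(\chi-p)-(1-p)x+p\hat y.$$
Given $p$, PI uses Proposition~\ref{stage} with $D=Q(p)+g_k+\e'w_k$ and accuracy $\e'<1$. Condition (b) follows from the bounds on $\partial_v\Psi_{k+1}$. Moreover,
$$\E\Lambda_{k+1}(p)\geq\Psi_{k+1}(p,V_k)-\sigma(p)Q(p)+g_kh(p)-\hat Z_k(p)-\e'(L+\rho+2)w_k.$$
The first two terms on the right are the linear interpolation of $\Psi_{k+1}(p,\cdot)$ at the point $V_k+w_k\sigma(p)$. They differ from the value at that point by at most $2Lw_k^2/\gamma$. So by \eqref{dp}, condition (a) holds for small $\e'$ and fine partitions.

By \eqref{start} we have $\Lambda_1\geq\delta/2$. Hence with probability at least $1-\e$,
\begin{equation}\label{below}
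Z_k(p)\leq\Psi_k(p,V_k)-\delta/4\qquad\text{for all }p\in I\text{ and }k\leq\tau.
\end{equation}
Taking $p=p_-$ and using \eqref{ends} gives $A_k\geq\delta/4>\e$. So $\tau=n+1$, PI always invests a positive amount, and every stage has a winner.

\emph{The end of the game.} Let $e_k=V_k+\sigma(p_+)(1-u_{k-1})$. The constant plan $p_+$ is admissible, so $e_1\leq\ell$. Also $e_{k+1}-e_k\leq w_k$. PI plays as above until the first $k$ with $e_k\geq\ell+3\gamma$. If there is no such $k$, his payoff is $1-e_{n+1}>1-\ell-3\gamma$.

Otherwise, at that stage \eqref{ends} and \eqref{below} give $Z_k(p_+)\leq-\delta/4$. From then on PI matches at $p_+$ with accuracy $\e$. Since $h(p_+)=0$, with probability at least $1-\e$ he keeps $Z(p_+)\leq-\delta/4+\e$, so his resources stay above $\e$. His total payoff is then at least
$$u_{k-1}-V_k+f(p_+)(1-u_{k-1})-\e=1-e_k-\e\geq1-\ell-3\gamma-\e-\max_jw_j.$$
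Since $\gamma$ and $\e$ may be taken arbitrarily small, PI guarantees $1-\ell$.
\end{proof}

Our main result follows.

\begin{thm}\label{main}
Fix a rule $\varphi$, a nondecreasing Lipschitz gain profile $G$, and total resources $T$, and let $S$ be as in Definition~\ref{plan}. For every $0<a<1$, PI guarantees $S(a)$ if $A/T>a$, and PII guarantees $1-S(a)$ if $A/T<a$. The function $S$ is nondecreasing, and the game has limit value $S(A/T)$ whenever $S$ is continuous at $A/T$, hence for all but countably many values of $A$.
\end{thm}

\begin{proof}
For $h(a)>0$ the first statement is Proposition~\ref{two} and Theorem~\ref{one}, and for $h(a)<0$ we exchange the players. Let $h(a)=0$. If $A/T<a$ then $Z_1(a)>0$, so PII can match at $a$ throughout the game, and he guarantees $\sigma(a)=1-a$. The case $A/T>a$ is similar.

If $a<a'$, then taking $A/T$ between them gives $S(a)+1-S(a')\leq1$, so $S$ is nondecreasing. The last statement follows by letting $a$ tend to $A/T$ from both sides.
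\end{proof}

\section{Jumps and explicit values}\label{explicit}

We first consider the fractions $a$ with $f(a)=a$, which include $a=\frac12$ for every symmetric rule. Apart from a borderline case, whether the value jumps there depends on the gain profile only through its total.

\begin{thm}\label{jump}
Let $0<a<1$ and $f(a)=a$. If $T>(f'(a)-1)g$, then $S$ is continuous at $a$. If $T<(f'(a)-1)g$, then $S(a-)<a<S(a+)$.
\end{thm}

\begin{proof}
By exchanging the players it is enough to consider $S(a+)$. In the first case, every $p>a$ close enough to $a$ satisfies $T(p-a)>\max(h(p),0)g$. So when $A/T$ is close enough to $a$, the quantity $Z_1(p)-h(p)G(u)$ is positive for all $u\in[0,1]$. PII can then match at $p$ throughout the game, and guarantees $1-f(p)$. By Theorem~\ref{main} we get $a\leq S(a+)\leq f(p)$, and we let $p\to a$.

In the second case choose $\kappa$ with $T/g<\kappa<f'(a)-1$, and $\eta>0$ such that $h(p)\geq\kappa(p-a)$ on $[a,a+\eta]$. Let $a<a'<a+\eta$, and take a plan admissible for $a'$. Here $p_-=a$ and $p_1\geq a'$, and the cost is at most $T(p_1-a)$. Reweight the paths by the factor $\frac{p_N-a}{p_1-a}$, and denote the new expectation by $\tilde\E$. The martingale property and $h(a)=0$ give
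\begin{equation}\label{tilt}
\E h(p_i)=(p_1-a)\,\tilde\E\,\frac{h(p_i)}{p_i-a}.
\end{equation}
So there is a path with all $p_i>a$ and
$$\sum_i\frac{h(p_i)}{p_i-a}\big(G(t_i)-G(t_{i-1})\big)\leq T.$$
On this path the periods with $p_i\leq a+\eta$ carry a total gain of at most $T/\kappa$. The other periods therefore have total length at least $(g-T/\kappa)/\rho$. This bounds the yield, and gives
$$S(a')\geq a+\big(f(a+\eta)-a\big)\frac{g-T/\kappa}{\rho}.$$
The right side exceeds $a$ and does not depend on $a'$.
\end{proof}

Thus for the Tullock rule the value jumps at $A=B$ when $T<(\min(r,2)-1)g$, and for the deterministic rule it jumps when $T<g$. For the latter we can solve the martingale problem for every profile.

\begin{thm}\label{borel}
Let $\varphi$ be the deterministic rule, or a Tullock rule with $r\geq2$. Let $G$ be nondecreasing and $A>B$. Then the game has a limit value, and the share of PII is
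$$\ell=\max\big\{\lambda u:\ 0\leq\lambda\leq\tfrac12,\ \ 0\leq u\leq1,\ \ \lambda(1-2\lambda)\vex G(u)\leq B-2\lambda A\big\}.$$
In particular, if $G(u)\geq gu$ for all $u$, then
\begin{equation}\label{root}
\ell=\frac{2B}{2A+g+\sqrt{(2A+g)^2-8Bg}}.
\end{equation}
\end{thm}

\begin{proof}
Let $a=A/T$. Here $I=[\frac12,1]$, $\sigma(p)=\frac{1-p}{2p}$, and $h(p)=(2p-1)\sigma(p)$ is concave. For a plan with $\frac12<p_1<1$ put $\lambda_i=\E h(p_i)/(2p_1-1)$ and $\lambda=\lambda_1=\sigma(p_1)$. Dividing the admissibility condition by $p_1$ turns it into
\begin{equation}\label{adm}
(1-2\lambda)\sum_i\lambda_i\big(G(t_i)-G(t_{i-1})\big)\leq B-2\lambda A.
\end{equation}
Plans with $p_1=\frac12$ are not admissible and those with $p_1=1$ have yield 0, so we may ignore both.

By Jensen's inequality $\lambda_i$ is nonincreasing. So there is a random index $j$ with $\mathbb{P}(j\geq i)=\lambda_i/\lambda$, and we put $u=\E t_j$. The sum in \eqref{adm} equals $\lambda\,\E G(t_j)\geq\lambda\vex G(u)$, so for an admissible plan the pair $(\lambda,u)$ satisfies the constraint. By \eqref{tilt}, applied at the point $\frac12$, we have $\lambda_i=\tilde\E\sigma(p_i)$. So the yield is at most $\sum_i\lambda_i(t_i-t_{i-1})=\lambda u$.

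Conversely let $(\lambda,u)$ satisfy the constraint with $\lambda>0$. Then $\lambda<\frac12$, since $A>B$. There are $t_1\leq t_2$ and $\mu\in[0,1]$ with
$$u=(1-\mu)t_1+\mu t_2,\qquad\vex G(u)=(1-\mu)G(t_1)+\mu G(t_2).$$
Take $t_3=1$ and the martingale with
$$p_1=\frac1{1+2\lambda},\qquad p_2\in\Big\{\frac12,\frac1{1+2\mu\lambda}\Big\},\qquad p_3\in\Big\{\frac12,1\Big\}.$$
Then $\lambda_2=\mu\lambda$ and $\lambda_3=0$, so \eqref{adm} holds. The yield is at least $\lambda t_1+\mu\lambda(t_2-t_1)=\lambda u$. This proves the formula for $\ell(a)$.

The maximum is upper semicontinuous in $a$ by compactness. It is also lower semicontinuous for $a>\frac12$. Indeed, the constraint may be written as $\lambda\vex G(u)\leq\frac{B-2\lambda A}{1-2\lambda}$, where the right side is strictly decreasing in $\lambda$, so lowering $\lambda$ slightly makes it strict. Thus Theorem~\ref{main} applies.

If $G(u)\geq gu$ then $\vex G(u)=gu$, and by the same monotonicity we may replace $(\lambda,u)$ by $(\lambda u,1)$. So $\ell$ is the least positive root of $2g\lambda^2-(2A+g)\lambda+B$, which is \eqref{root}.
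\end{proof}

For example, let $B=1$ and $g=10$, and let $A$ decrease to 1. Under the lottery the share of PII tends to $\frac12$. Under the deterministic rule it tends to $\frac1{10}$ if the gains are spread evenly over the game, and to $\frac3{10}$ if they are spread evenly over its second half. In general, postponing gains lowers $G$, and so can only increase $\ell$.

The number $\frac1{10}$ has a simple explanation. Suppose the richer player invests an amount uniform on $(0,2g_k)$. To win with probability $\lambda$ his opponent must invest $2\lambda g_k$, and then each of them loses $\lambda g_k$ on average. So the poorer player is exhausted first, having collected $B/g$, and the richer player takes all that remains.

We finish with the Tullock rules lying between the lottery and those of Theorem~\ref{borel}, for evenly spread gains.

\begin{thm}
Let $\varphi$ be the Tullock rule with $1<r\leq2$, let $G(u)=gu$ with $g>0$, and let $a=A/T>\frac12$. Then the game has a limit value, and the share of PII is
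$$\ell=\max_{a\leq p<1}\ \sigma(p)\min\Big(1,\frac{T(p-a)}{g\,h(p)}\Big).$$
\end{thm}

\begin{proof}
Let $\zeta=h/\sigma$, so that $\zeta(p)+1=(1-p)/\sigma(p)$. For $p\geq\frac12$ this equals $1-p+p^r(1-p)^{1-r}$ as long as $\frac p{1-p}\leq1/z_r$, and is linear afterwards, so it extends to $p=1$. Both pieces are convex and $f$ is differentiable, so $\zeta$ is convex on $[\frac12,1]$. Since $\zeta(\frac12)=0$ and $\zeta'(\frac12)>0$, we have $I=[\frac12,1]$.

Consider an admissible plan with yield $Y$. Some path has $p_i\geq p_1$ for all $i$, so $Y\leq\sigma(p_1)$. For $0\leq v<Y$ let $i(v)$ be the first $i$ with $\sum_{j\leq i}\sigma(p_j)(t_j-t_{j-1})>v$. This is a stopping time, so by optional stopping and Jensen's inequality the cost is
$$g\,\E\sum_i\zeta(p_i)\sigma(p_i)(t_i-t_{i-1})\geq g\int_0^Y\E\zeta(p_{i(v)})\,dv\geq gY\zeta(p_1).$$
Hence $Y\leq\min\big(\sigma(p_1),\frac{T(p_1-a)}{g\zeta(p_1)}\big)$. This bound is attained by the plan which stays at $p_1$ until time $\min\big(1,\frac{T(p_1-a)}{g\,h(p_1)}\big)$ and then moves to the endpoints of $I$. The resulting maximum is continuous for $a>\frac12$, so Theorem~\ref{main} applies.
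\end{proof}

\end{document}
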